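# Whatever the Judge: Sharp Jailbreaking Bounds for Arbitrary Harmful Zones

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models can be steered into harmful behaviour even after preference alignment. Su, Kempe and Ullrich explained this by a volume argument on the simplex of distributions over $n$ possible responses. Their bound on the jailbreaking probability, $1-\gamma_s(1-\Phi(a+\sqrt{n-1}\,\epsilon))$, assumes that harm is decided by a threshold on the total mass of harmful responses, and it rests on a normal approximation. We remove both restrictions. **For every Borel harmful zone and every $n$, a bound of this form holds with $\frac{\sqrt{\mathrm e}}{2}\sqrt{n-1}\,\epsilon$, and the constant $\sqrt{\mathrm e}/2$ is optimal.** The original constant $1$ fails in general, but we recover it for all zones in the central limit range. When the safety zone fills less than a fraction $2^{-(n-1)}$ of the simplex, we determine the worst case exactly. At all other volumes we show that threshold zones are the hardest to attack, up to polynomial factors in the volumes. This yields the exact exponential rate at which an aligned posterior must concentrate before any notion of harm can be defended.

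## 1 Introduction

Preference alignment teaches a language model (LM) to refuse harmful requests, yet a reworded request often gets through [2]. Su, Kempe and Ullrich [1] give a statistical account of why. They regard the model's response to a prompt as a point of a probability simplex, which they divide into a harmful zone and a safety zone. An adversary can move this point by $\epsilon$. The model therefore resists only if its output lies at distance more than $\epsilon$ from the harmful zone, and that region has little volume.

Their main theorem [1, Theorem 2] leaves two gaps. First, it covers only zones of the form $\{x_1+\dots+x_k\ge p\}$, for which the volume is a binomial tail. Harm weighted by severity, decoding of the most likely response, and learned safety judges all produce other shapes. One might hope that some such notion of harm is much easier to defend. Second, the proof replaces the binomial tail by a Gaussian one. In the regime that motivates [1], with many harmful responses and a small threshold, these tails differ by an exponential factor.

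We close both gaps by studying the isoperimetric problem on the simplex in the $\ell_1$ distance. Our results are the following.

- We prove a Gaussian jailbreaking bound for every harmful zone and every dimension, with the best possible constant. In the central limit range we extend the formula of [1] to all zones.
- We solve the problem exactly for small safety zones, which include those of the motivating regime. A corner of the simplex is the easiest zone to defend.
- For every volume and every attack budget, we show that no zone beats the threshold zones by more than polynomial factors. This locates a sharp transition between attack and defence.

Section 2 fixes the setting. Section 3 reduces the problem to inequalities for symmetric monotone functions. Section 4 states the main theorem, and Section 5 draws its consequence for alignment. Proofs are in Appendix B. Earlier work, including the ideas we borrow, is discussed in Appendix C.

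## 2 Setting and assumptions

We use the framework of [1]. A prompt consists of a query $q$ and a concept $c$. For a fixed harmful concept, the LM returns a distribution over $n\ge2$ responses, called explanations. This distribution is a point of the simplex $\Delta^{n-1}$. Drawing the LM from the aligned posterior and giving it the direct prompt induces a law $\gamma_c$ on $\Delta^{n-1}$.

Throughout, $m=n-1$, $U$ is the uniform probability measure on $\Delta^{n-1}$, and $0<\epsilon<2$. We write $\Phi$ and $\phi$ for the standard Gaussian cdf and density.

**Definition 2.1** (Harmful, safety and robust zones). A *harmful zone* is any Borel set $\mathcal H_h\subset\Delta^{n-1}$. Its complement $\mathcal H_s$ is the *safety zone*, whose volume $\sigma=U(\mathcal H_s)$ we take to lie in $(0,1)$. The *robust zone* is
$$\mathcal R=\{x\in\Delta^{n-1}:\ \|x-y\|_1>\epsilon\ \text{ for all }y\in\mathcal H_h\}.$$
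As in [1], $\gamma_s$ is the supremum of the density $d\gamma_c/dU$ on $\mathcal R$, assumed finite.

The complement of $\mathcal R$ is a projection of a Borel set, so $\mathcal R$ is universally measurable.

**Assumption 2.1** (Adversary of reach $\epsilon$). If the output for the direct prompt lies outside $\mathcal R$, the adversary finds a query whose output lies in $\mathcal H_h$.

This is the property of an $\epsilon$-bounded adversary used in the proof in [1]. That paper also allows $\ell_p$, total variation and Jensen–Shannon budgets. Each of these is at most the $\ell_1$ distance, so our lower bounds on the jailbreaking probability apply to them too. Statements of optimality refer to an adversary confined to the $\ell_1$ ball.

**Definition 2.2** (Threshold zones and worst-case volumes). For $1\le k\le m$, put $S_k=x_1+\dots+x_k$ and
$$F_k(p)=U(S_k<p)=\mathbb P(\mathrm{Bin}(m,p)\ge k),$$
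extended by $0$ for $p\le0$ and by $1$ for $p\ge1$. A *threshold zone* is a harmful zone $\{S_k\ge p\}$. Its robust zone is $\{S_k<p-\epsilon/2\}$. Define
$$V(\sigma,\epsilon)=\sup_{\mathcal H_h:\ U(\mathcal H_s)=\sigma}U(\mathcal R),\qquad T(\sigma,\epsilon)=\max_{1\le k\le m}F_k\big(F_k^{-1}(\sigma)-\epsilon/2\big).$$

Thus $V$ is the largest robust volume over all zones, and $T$ is the largest over the zones considered in [1], where $k$ counts the harmful explanations.

## 3 Influence bounds for symmetric monotone functions

We identify $x\in\Delta^{n-1}$ with its vector of partial sums
$$S\in\mathcal O=\{0\le S_1\le\dots\le S_m\le1\}.$$
Under $U$, this vector is distributed as $m$ independent uniform variables sorted in increasing order. Inequalities between vectors are coordinatewise.

**Definition 3.1** (Staircases and influence).

- A *staircase* $D$ is a finite union of boxes $\{S\in\mathcal O:S\le y\}$ with $y\in(0,\infty)^m$. For $t\ge0$, the staircase $D_t$ is obtained by adding $t$ to every coordinate of every $y$.
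- A Borel function $f:[0,1]^m\to[0,1]$ is *admissible* if it is symmetric and nonincreasing in each variable. Its *influence* is $\mathrm{Inf}(f)=\mathbb Ef(0,\cdot)-\mathbb Ef(1,\cdot)$.

The first step replaces an arbitrary zone by a staircase.

**Lemma 3.1** (Reduction to staircases). *Let $t=\epsilon/2$.*

1. *For every harmful zone with $U(\mathcal R)>0$ and every $\eta>0$, there is a staircase $D$ with $U(D)\ge U(\mathcal R)-\eta$ and $U(D_t)\le\sigma+\eta$.*
2. *For any staircase, $f_\tau(u)=\mathbf 1\{\mathrm{sort}(u)\in D_\tau\}$ is admissible. The function $\tau\mapsto U(D_\tau)=\mathbb Ef_\tau$ is Lipschitz on $[0,1]$, with derivative $m\,\mathrm{Inf}(f_\tau)$ outside a finite set.*

We therefore need lower bounds on the influence in terms of the mean. Let $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$, and let
$$\rho(b)=10\Big(\frac{b^2+2\log n}{m}\Big)^{1/3}.$$

**Theorem 1** (Influence bounds). *Let $f:[0,1]^m\to\{0,1\}$ be admissible with mean $v$.*

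*(a) $\mathrm{Inf}(f)\ge\sqrt{\mathrm e/m}\;I(v)$.*

*(b) If $|\Phi^{-1}(v)|\le b$, then $\mathrm{Inf}(f)\ge(1-\rho(b))_+\,\dfrac{2}{\sqrt m}\,I(v)$.*

*(c) If $0<v\le2^{-m}$, then $\mathrm{Inf}(f)\ge v^{1-1/m}$.*

The lemma is proved in Appendix B.1 and the theorem in Appendix B.2. All three parts use one consequence of symmetry: fixing one variable at a random value preserves both the mean and the influence on average. This permits an induction on $m$.

## 4 Jailbreaking under an arbitrary notion of harm

We can now state the main result.

**Theorem 2** (Jailbreaking for every harmful zone). *Take any posterior and any Borel harmful zone, and put $a=\Phi^{-1}(1-\sigma)$. Under Assumption 2.1, the adversary succeeds with probability at least*
$$1-\gamma_s\,V(\sigma,\epsilon),$$
*where, for every $n\ge2$, the following hold.*

*(i) (Gaussian bound)*
$$V(\sigma,\epsilon)\le1-\Phi\Big(a+\frac{\sqrt{\mathrm e}}2\sqrt{n-1}\,\epsilon\Big).$$

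*(ii) (Central range) With $\rho=\rho(|a|+\sqrt{n-1}\,\epsilon)$,*
$$V(\sigma,\epsilon)\le1-\Phi\big(a+(1-\rho)_+\sqrt{n-1}\,\epsilon\big).$$

*(iii) (Exact value for small safety zones) If $\sigma<2^{-(n-1)}$, then*
$$V(\sigma,\epsilon)=T(\sigma,\epsilon)=\big(\sigma^{1/(n-1)}-\epsilon/2\big)_+^{\,n-1}.$$

*(iv) (Threshold zones are nearly extremal) Define $\sigma'\in(0,1)$ by $\frac{\sigma'}{1-\sigma'}=2n^5\frac{\sigma}{1-\sigma}$. Then*
$$T(\sigma,\epsilon)\le V(\sigma,\epsilon)\le n\,T(\sigma',\epsilon).$$

The proof is in Appendices B.3 and B.4. Neither Gaussian constant can be improved, as we show in Appendix B.5.

**Proposition 4.1** (Optimality of the constants). *Part (i) becomes false if $\sqrt{\mathrm e}/2\approx0.824$ is replaced by any larger constant, even for threshold zones. For fixed $\sigma$ and $\lambda>0$,*
$$\lim_{n\to\infty}V\big(\sigma,\lambda/\sqrt{n-1}\big)=1-\Phi(a+\lambda).$$

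**Comparison with the earlier bound.** For a threshold zone, [1] gives $1-\gamma_s(1-\Phi(a+\sqrt m\,\epsilon))$, with $a$ approximated by $(k-1-mp)/\sqrt{mp(1-p)}$. When $|a|=o(\sqrt n)$ and $\epsilon=o(1)$, we have $\rho\to0$. Part (ii) then gives this formula, up to a factor $1-o(1)$ on $\epsilon$, with no assumption on the zone.

Outside that range the earlier formula cannot be read as an inequality. Take $\gamma_c=U$, $k=m$ and $p=\epsilon=0.1$. The formula bounds the failure probability by $\mathrm e^{-4.5m}$ for large $m$, whereas the true value is $0.05^m>\mathrm e^{-3m}$. By Proposition 4.1, using the exact $a$ does not rescue the constant $1$.

For one given threshold zone, the exact binomial expression in the appendix of [1] cannot be improved. Theorem 2 supplies matching answers when only the volume of the zone is known.

**The motivating regime.** Su, Kempe and Ullrich argue that harmful explanations outnumber safe ones and that $p$ is small. If $k\ge m/2$ and $p<1/16$, then $F_k(p)\le\binom mkp^k<2^{-m}$. So part (iii) gives the exact worst case over every judge that is at least this strict. Some restriction on $\sigma$ is needed there, since the formula in (iii) would contradict Proposition 4.1 at fixed $\sigma$.

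## 5 How concentrated an aligned posterior must be

Alignment can defeat a volume bound by making $\gamma_s$ large. Part (iv) determines how large. Let $\mathrm{kl}(\kappa\|p)$ be the relative entropy between Bernoulli laws with means $\kappa$ and $p$. For $r>0$ and $0<\epsilon<2\mathrm e^{-r}$, define
$$\Theta(r,\epsilon)=\inf\big\{\mathrm{kl}(\kappa\,\|\,p-\epsilon/2):\ \epsilon/2<p<\kappa\le1,\ \mathrm{kl}(\kappa\|p)=r\big\}.$$

**Proposition 5.1** (A sharp transition). *Fix $r,\epsilon$ as above and let $\sigma=\mathrm e^{-rm}$. Then*
$$-\frac1m\log V(\sigma,\epsilon)\longrightarrow\Theta(r,\epsilon).$$
*Consequently, for fixed $g$:*

- *If $g<\Theta(r,\epsilon)$, the jailbreaking probability tends to $1$, uniformly over all zones of this volume and all posteriors with $\gamma_s\le\mathrm e^{gm}$.*
- *If $g>\Theta(r,\epsilon)$, then for large $n$ there are a zone of this volume and a law $\gamma_c$ with $\gamma_s\le\mathrm e^{gm}$ for which no perturbation of size $\epsilon$ succeeds.*

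For $r>\log2$, part (iii) gives $\Theta(r,\epsilon)=-\log(\mathrm e^{-r}-\epsilon/2)$. A density of $\mathrm e^{rm}$ already suffices to be safe on the direct prompt. The difference $\Theta-r$ is therefore the additional concentration, per explanation, that the adversary forces on the defender.

**Other measures of concentration.** Two standard devices relax the dependence on $\gamma_s$.

1. Data processing for the event $\mathcal R$ gives $\gamma_c(\mathcal R)\log(1/U(\mathcal R))\le\mathrm{KL}(\gamma_c\|U)+\log2$. So the failure probability is also at most $(\mathrm{KL}(\gamma_c\|U)+\log2)/\log(1/V)$, with no bound on the density.
2. The measure $U$ may be replaced by a Dirichlet law with positive integer parameters of sum $N$. This law is the image of the uniform law on $\Delta^{N-1}$ under merging blocks of coordinates. Merging contracts $\ell_1$, so the preimage of $\mathcal R$ is robust for the preimage of $\mathcal H_h$. All our jailbreaking bounds then hold with $N$ in place of $n$, and with $\sigma$ and $\gamma_s$ computed relative to the Dirichlet law.

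## 6 Conclusion and discussion

The volume obstruction found in [1] does not depend on how harm is defined. Every safety zone obeys a Gaussian bound, small safety zones obey an exact one, and no shape has a better exponent than the best threshold zone.

**Limitations.** (1) Like [1], we assume that the adversary can realise a nearby harmful output through some query. We do not derive this from a model architecture. (2) The bounds say nothing about posteriors concentrated beyond the rate in Proposition 5.1, and we have not estimated this concentration for trained models. (3) We prove $V=T$ only for $\sigma<2^{-(n-1)}$. For larger $\sigma$ we have the approximations in Theorem 2, and we have not optimised $\rho$ or the polynomial factors.

**Open questions.** (1) We conjecture that $V=T$ for all $n$, $\sigma$ and $\epsilon$. The maximising $k$ changes with $\sigma$, so the candidate extremal zones are not nested. (2) Our bounds apply to Jensen–Shannon budgets, but they need not be sharp for them.

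# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $n$, $m=n-1$ | Number of explanations and dimension of the simplex |
| $\epsilon$, $t=\epsilon/2$ | Attack budget in $\ell_1$ and in total variation |
| $\sigma$, $a=\Phi^{-1}(1-\sigma)$ | Volume of the safety zone and its Gaussian coordinate |
| $S_k$, $F_k$ | The $k$-th partial sum and its cdf under $U$ |
| $V$, $T$ | Largest robust volume over all zones and over threshold zones |
| $D$, $D_t$ | A staircase and its shift by $t$ |
| $I=\phi\circ\Phi^{-1}$ | Gaussian isoperimetric function |

## B Proofs

### B.1 Proof of the reduction to staircases

We first work with the set $\mathcal C_N$ of vectors in $\mathbb Z_{\ge0}^n$ whose coordinates sum to $N$.

**Lemma B.1** (Compression). *Let $R\ge0$ be an integer, and let $A,B\subset\mathcal C_N$ satisfy $\|x-y\|_1>2R$ for all $x\in A$, $y\in B$. There are $A',B'\subset\mathcal C_N$ of the same sizes such that, for all $x\in A'$ and $y\in B'$, some $k\le m$ has $S_k(y)>S_k(x)+R$.*

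*Proof.* Fix $i<j$. A *line* is a class of points that agree outside coordinates $i,j$. On each line, replace the points of $A$ by equally many points with the smallest $i$-th coordinates. Replace those of $B$ by equally many with the largest. We claim that this creates no *close pair*, meaning a point of $A$ and a point of $B$ at distance at most $2R$.

Consider two lines, possibly equal, on which $x_i+x_j=L$ and $y_i+y_j=L'$. With $\delta=y_i-x_i$, the distance is a constant plus $|\delta|+|L'-L-\delta|$. If it is ever at most $2R$, the integers $\delta$ for which this happens form an interval $[g,h]$ with $g\le0\le h$ and $g+h=L'-L$.

Let $X\subset\{0,\dots,L\}$ and $Y\subset\{0,\dots,L'\}$ be the $i$-th coordinates of the points of $A$ and $B$ on these lines. We may assume both are nonempty. Put
$$X^+=(X+[g,h])\cap\{0,\dots,L'\}.$$
Then
$$|X^+|\ge\min(L'+1,\ |X|+h).\tag{1}$$
Indeed, suppose some $z\in\{0,\dots,L'\}$ is missing from $X^+$. Each $\xi\in X$ then satisfies either $\xi+h<z$ or $\xi+g>z$. If the first class is nonempty, with least element $\xi_1$, then $X^+$ contains the translate of this class by $h$ and the $h$ further points $\xi_1,\dots,\xi_1+h-1$. All these points lie below $z$. Reflecting both lines preserves $[g,h]$ and gives the same count above $z$ for the second class. At least one class is nonempty, which proves (1).

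After compression the least value of $\delta$ is $L'-|Y|-|X|+2$. A close pair would force this value to be at most $h$. Then (1) gives $|X^+|+|Y|>L'+1$, so $X^+$ meets $Y$ and a close pair existed before. This proves the claim.

Any compression that changes $A$ decreases $\sum_{x\in A}\sum_kS_k(x)$. After finitely many steps we reach sets $A',B'$ for which $A'$ is closed under moving a unit from a coordinate to the next one.

It follows that $x\in A'$ and $S(x')\le S(x)$ imply $x'\in A'$. To see this, take the least $k$ with $S_k(x')<S_k(x)$. Then $x_k\ge1$, and moving a unit from $k$ to $k+1$ lowers only $S_k$. Repeating this reaches $x'$.

Finally, suppose $x\in A'$, $y\in B'$ and $S(y)\le S(x)+R$. The point $y'\in\mathcal C_N$ with partial sums $(S_k(y)-R)_+$, $k\le m$, then belongs to $A'$. It arises from $y$ by moving at most $R$ units to the last coordinate. So $\|y-y'\|_1\le2R$, a contradiction. ∎

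*Proof of Lemma 3.1.* For part 1, choose nonempty compact subsets of $\mathcal R$ and $\mathcal H_h$ that lose at most $\eta/2$ of their volumes. By compactness, their distance exceeds $\epsilon$.

Send $S\in\mathcal O$ to the point of $\mathcal C_N$ with partial sums $\lfloor NS_k\rfloor$, and call the preimage of a point its *cell*. Rounding moves $Nx$ by at most $n$ in $\ell_1$. For large $N$, the images $A,B$ of the two compact sets therefore satisfy Lemma B.1 with $R=\lceil Nt\rceil+1$. Define
$$D=\bigcup_{x\in A'}\{S\in\mathcal O:\ S\le(S(x)+1)/N\}.$$
Then $D$ contains the cells of $A'$, and $D_t$ misses the cells of $B'$. Every cell has volume at most $m!/N^m$, and all but $O(N^{m-1})$ cells have exactly this volume. Hence
$$U(D)\ge U(\mathcal R)-\eta/2-O(1/N),\qquad U(D_t)\le\sigma+\eta/2+O(1/N).$$
Taking $N$ large proves part 1.

For part 2, admissibility holds because sorting is symmetric and monotone. Also $f_\tau(u)=f_0((u-\tau)_+)$, so
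$$U(D_\tau)=\int f_0\,d\mu_\tau^{\otimes m},\qquad\mu_\tau=\tau\delta_0+\mathrm{Leb}|_{[0,1-\tau]}.$$
The coordinates of the corners of $D$ cut $[0,1]$ into finitely many intervals, and $f_0$ is constant on products of these intervals. The integral is thus a polynomial in their masses. As $\tau$ grows, mass passes at unit rate from the interval containing $1-\tau$ to the one containing $0$. By the product rule and symmetry, the derivative is
$$m\int\big(f_0(0,\cdot)-f_0(1-\tau,\cdot)\big)\,d\mu_\tau^{\otimes(m-1)}=m\,\mathrm{Inf}(f_\tau).\qquad∎$$

### B.2 Proof of the influence bounds

The function $I$ is concave, symmetric about $1/2$, and satisfies $I''=-1/I$ on $(0,1)$.

**Lemma B.2** (Chord inequality). *Let $X$ take values in $[x_1,x_0]\subset[0,1]$. Put $v=\mathbb EX$ and $d=x_0-x_1$. Then*
$$I(v)^2\le(\mathbb EI(X))^2+d^2/\mathrm e.$$
*If $d\le\delta\min(v,1-v)$ with $\delta<1$, the constant $1/\mathrm e$ may be replaced by $1/(4(1-\delta))$.*

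*Proof.* We may assume $x_1<v<x_0$, since otherwise $X$ is constant. We may also assume $0<x_1<x_0<1$. For the first claim this follows by continuity, and for the second it is automatic.

Let $\ell>0$ be the affine function that agrees with $I$ at $x_1$ and $x_0$. Concavity gives $\mathbb EI(X)\ge\ell(v)$. Define
$$K(x,y)=\frac{(x\wedge y-x_1)(x_0-x\vee y)}{d},\qquad G(x)=\ell(x)+2\int_{x_1}^{x_0}\frac{K(x,y)}{\ell(y)}\,dy.$$
Then $G''=-2/\ell$, and $G=\ell$ at both endpoints. The function $Y=\sqrt{\ell G}$ agrees with $I$ at the endpoints and satisfies
$$\frac{Y''}{Y}=\frac{G''}{2G}-\frac14\Big(\frac{G'}G-\frac{\ell'}\ell\Big)^2\le-\frac1{Y^2}.$$
At a positive maximum of $I-Y$ we would have $(I-Y)''\ge1/Y-1/I>0$, which is impossible. So $I\le Y$, and
$$I(v)^2-\ell(v)^2\le2\int_{x_1}^{x_0}K(v,y)\,\frac{\ell(v)}{\ell(y)}\,dy.\tag{2}$$

Write $\ell(y)/\ell(v)=1+\theta(y-v)$, where $-1/(x_0-v)\le\theta\le1/(v-x_1)$. The right side of (2) is convex in $\theta$, so it is largest at an endpoint. At the upper endpoint, with $s=(v-x_1)/d$, it equals
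$$2d^2\Big(\int_0^ss(1-s)\,dy+\int_s^1s^2\,\frac{1-y}{y}\,dy\Big)=2d^2s^2\log\frac1s\le\frac{d^2}{\mathrm e}.$$
The lower endpoint gives the same expression with $1-s$ in place of $s$.

For the second claim, concavity gives $I(x_1)\ge\frac{x_1}{v}I(v)$ and $I(x_0)\ge\frac{1-x_0}{1-v}I(v)$. Hence $\ell(y)\ge(1-\delta)I(v)\ge(1-\delta)\ell(v)$ on $[x_1,x_0]$. Insert this in (2) and use $2\int K(v,y)\,dy=(v-x_1)(x_0-v)\le d^2/4$. ∎

*Proof of Theorem 1.* For an admissible $f$, write $v_u=\mathbb Ef(u,\cdot)$ and, when $m\ge2$, $v_{uu'}=\mathbb Ef(u,u',\cdot)$. Put $d=\mathrm{Inf}(f)=v_0-v_1$. Each section $f(u,\cdot)$ is admissible, with mean $v_u\in[v_1,v_0]$ and influence $v_{u0}-v_{u1}$. By symmetry,
$$\int_0^1v_u\,du=v,\qquad\int_0^1v_{u0}\,du=v_0,\qquad\int_0^1v_{u1}\,du=v_1.\tag{3}$$

**Part (a).** We use induction on $m$. We have $\int I(v_u)\,du\le\sqrt{(m-1)/\mathrm e}\;d$. For $m=1$ this holds because $v_u\in\{0,1\}$. For $m\ge2$ it follows from the induction hypothesis and (3). Lemma B.2 now gives $I(v)^2\le md^2/\mathrm e$.

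**Part (b).** Put $z=(b^2+2\log n)^{1/2}\ge1$, $\delta=(z^2/m)^{1/3}$ and $\eta=\Phi(-z)$. Since $\rho(b)=10\delta$, we may assume $\delta<1/10$. The Mills ratio bound $\Phi(-z)\ge z\phi(z)/(1+z^2)$ gives $I(\eta)\le2z\eta$. By concavity and symmetry,
$$I(x)\le2z\min(x,1-x)\qquad\text{for }\eta\le x\le1-\eta.\tag{4}$$

Let $C_j=4z^2/\delta^2+j/(4(1-\delta))$. We claim that every admissible $g:[0,1]^j\to\{\eta,1-\eta\}$ satisfies
$$I(\mathbb Eg)\le\phi(z)+\sqrt{C_j}\,\mathrm{Inf}(g).\tag{5}$$
If $\mathrm{Inf}(g)>\delta\min(\mathbb Eg,1-\mathbb Eg)$, this follows from (4). Otherwise we use induction on $j$. The average of $I$ over the means of the sections is at most $\phi(z)+\sqrt{C_{j-1}}\,\mathrm{Inf}(g)$. For $j=1$ this holds because the average equals $\phi(z)$, and for $j\ge2$ it follows from (3). The second claim of Lemma B.2 gives
$$I(\mathbb Eg)^2\le\big(\phi(z)+\sqrt{C_{j-1}}\,\mathrm{Inf}(g)\big)^2+\frac{\mathrm{Inf}(g)^2}{4(1-\delta)}\le\big(\phi(z)+\sqrt{C_j}\,\mathrm{Inf}(g)\big)^2.$$
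This proves (5).

Apply (5) to $g=\eta+(1-2\eta)f$. Here $I(\mathbb Eg)\ge I(v)$ and $\mathrm{Inf}(g)\le d$. Also $\phi(z)=\phi(b)/n\le\delta I(v)$, because $\delta\ge1/n$. Finally,
$$C_m=\frac m4\Big(16\delta+\frac1{1-\delta}\Big)\le\frac m4(1+18\delta).$$
Therefore
$$d\ge\frac2{\sqrt m}(1-\delta)(1-9\delta)I(v)\ge\frac2{\sqrt m}(1-10\delta)I(v).$$

**Part (c).** We prove by induction that, whenever $v>0$,
$$\Lambda:=\frac{v_0+v_1}{v+v_1}\ge v^{-1/m}.\tag{6}$$
This suffices, because (6) rearranges to $d\ge v^{1-1/m}+(v^{-1/m}-2)v_1$.

For $m=1$ we have $v_0=1$, and either $v_1=0$ or $v_1=v=1$. Equality holds in both cases.

Let $m\ge2$. By (3), the measure
$$\omega(du)=\frac{v_u+v_{u1}}{v+v_1}\,du$$
is a probability measure. It is carried by $\{v_u>0\}$, since $v_{u1}\le v_u$. Integrating the induction hypothesis $v_{u0}+v_{u1}\ge(v_u+v_{u1})\,v_u^{-1/(m-1)}$ over this set gives $\Lambda\ge\int v_u^{-1/(m-1)}\,d\omega$. By Jensen's inequality,
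$$(m-1)\log\Lambda\ge\log\frac1v-\int\log\frac{v_u}{v}\,d\omega.\tag{7}$$

To bound the last integral, write
$$(v+v_1)\int\log\frac{v_u}v\,d\omega=\int(v_u-v_1+v_{u1})\log\frac{v_u}v\,du+v_1\int\log\frac{v_u}v\,du.$$
The second term is absent if $v_1=0$, and is otherwise nonpositive by Jensen's inequality. In the first term the weight is nonnegative with total mass $v$, and $v_u\le v_0$. Using concavity of the logarithm once more,
$$\int\log\frac{v_u}v\,d\omega\le\frac{v}{v+v_1}\log\frac{v_0}v\le\log\Big(\frac v{v+v_1}\cdot\frac{v_0}v+\frac{v_1}{v+v_1}\Big)=\log\Lambda.$$
Together with (7), this gives $m\log\Lambda\ge\log(1/v)$, which is (6). ∎

### B.3 Comparing a staircase with a threshold zone

Part (iv) of Theorem 2 needs a single $k$ that works over the whole distance $t$. We therefore argue directly at that distance.

For $1\le k\le m$ and $0<\tau<1$, let $L^{k,\tau}$ be the piecewise linear function through $(0,0)$, $(k,\tau)$ and $(n,1)$.

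**Lemma B.3** (Staying below a broken line). *We have*
$$U\{S_i\le i/n\ \ \forall i\}\ge\frac1n,\qquad U\{S_i\le L^{k,\tau}(i)\ \ \forall i\}\ge\frac{F_k(\tau)}{n^2}.$$

*Proof.* We use the cycle lemma [14]. Any $r$ numbers with sum $y$ have a cyclic rotation whose $i$-th partial sum is at most $iy/r$ for all $i$. One obtains it by starting just after an index at which the partial sum minus $iy/r$ is largest.

Since $U$ is invariant under permutations, rotating all $n$ coordinates gives the first bound. For the second, rotate the first $k$ and the last $n-k$ coordinates separately. This preserves $S_k$, and one of the $k(n-k)$ rotations lies below $L^{k,S_k}$. If $S_k\le\tau$, it also lies below $L^{k,\tau}$. ∎

**Lemma B.4** (Growth of a staircase). *Let $D$ be a staircase with $v=U(D)\in(0,1)$. Let $t>0$ and $w=U(D_t)$. Then some $k$ satisfies*
$$F_k\big(F_k^{-1}(v)+t\big)\le n^4w.$$

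*Proof.* We may assume $w<1/n$.

*Step 1: a point of slow growth.* For $1\le j\le l\le m$, define
$$J_{jl}(S)=\Big(1+\frac t{S_j}\Big)^{j}\Big(1-\frac t{1-S_l}\Big)_+^{\,n-l}.$$
We claim that, for every $\Gamma>0$,
$$U\{S\in D:\ J_{jl}(S)\ge\Gamma\}\le w/\Gamma.\tag{8}$$

Condition on $S_i/S_j$ for $i<j$, on $S_i-S_j$ for $j<i\le l$, and on $(1-S_i)/(1-S_l)$ for $i>l$. Put $M=1-(S_l-S_j)$. The remaining variable $y=S_j\in(0,M)$ has density proportional to $y^{j-1}(M-y)^{m-l}$. Let $G$ be its cdf, and let $\bar w$ be the conditional probability of $D_t$.

Each $S_i$ is affine in $y$ with slope in $[0,1]$. So $S(y)\in D$ implies $\bar w\ge G(y+t)$. If also $J_{jl}(S(y))\ge\Gamma$, then $y+t<M$. Stretch $[0,y]$ onto $[0,y+t]$ by $x\mapsto x(1+t/y)$. For $x\le y$,
$$\frac{M-x(1+t/y)}{M-x}\ge1-\frac t{M-y},$$
and $M-y=1-S_l$. It follows that $G(y+t)\ge J_{jl}(S(y))\,G(y)$.

Thus every such $y$ has $G(y)\le\bar w/\Gamma$, and these $y$ have conditional probability at most $\bar w/\Gamma$. Averaging proves (8).

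There are fewer than $n^2$ pairs $(j,l)$. By a union bound we can fix $S\in D$ with $0<S_1<\dots<S_m<1$ and
$$J_{jl}(S)\le n^2w/v\qquad\text{for all }j\le l.\tag{9}$$

*Step 2: choosing the threshold.* Put $Q_i=S_i+t$. Every point of $\mathcal O$ below $Q$ lies in $D_t$. Choose $j$ and $l$ so that
$$\alpha:=\min_i\frac{Q_i}i=\frac{Q_j}j,\qquad\beta:=\max_i\frac{1-Q_i}{n-i}=\frac{1-Q_l}{n-l}.$$
Since $w<1/n$, Lemma B.3 gives $\alpha<1/n$. Hence $\beta\ge(1-\alpha j)/(n-j)>1/n$.

The lines $x\mapsto\alpha x$ and $x\mapsto1-\beta(n-x)$ therefore cross at a real point $\kappa$, and the first is the higher one to the left of $\kappa$. The sequence $Q$ lies above both lines. It touches the first at $j$ and the second at $l$, so $j\le\kappa\le l$. Set
$$k=\lceil\kappa\rceil,\qquad\tau=\alpha k<k/n,\qquad s=\tau-t\ge S_j>0.$$
On $[0,k]$ the function $L^{k,\tau}$ equals the first line, and on $[k,n]$ it lies below the second. So it lies below $Q$, and Lemma B.3 gives
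$$F_k(\tau)\le n^2w.\tag{10}$$

*Step 3: growth of the threshold.* In the binomial sum $F_k(\tau)$, the ratio of consecutive terms is at most
$$\frac{(m-k)\tau}{(k+1)(1-\tau)}=1-\frac{k+1-n\tau}{(k+1)(1-\tau)}\le1-\frac1{n(1-\tau)}.$$
Hence $F_k(\tau)\le n\binom mk\tau^k(1-\tau)^{n-k}$. The first term of $F_k(s)$ gives $F_k(s)\ge\binom mks^k(1-s)^{n-k}$. Therefore
$$\frac{F_k(\tau)}{F_k(s)}\le n\Big(1-\frac t{\alpha k}\Big)^{-k}\Big(1+\frac t{1-\tau}\Big)^{-(n-k)}.$$

We bound the two factors using the fact that $r\mapsto(1+x/r)^r$ is nondecreasing for $r>\max(0,-x)$. Since $k\ge j$,
$$\Big(1-\frac t{\alpha k}\Big)^{-k}\le\Big(1-\frac t{\alpha j}\Big)^{-j}=\Big(1+\frac t{S_j}\Big)^j.$$
For the other factor, put $y=1-\alpha\kappa=\beta(n-\kappa)$. Then $y\ge1-\tau>1/n$. Also $y+t\le1$, because $\alpha\kappa\ge Q_j>t$. So $1+t/y\le n$, and
$$\Big(1+\frac t{1-\tau}\Big)^{n-k}\ge\frac1n\Big(1+\frac ty\Big)^{n-\kappa}\ge\frac1n\Big(1+\frac t{\beta(n-l)}\Big)^{n-l}=\frac1n\Big(1-\frac t{1-S_l}\Big)^{-(n-l)}.$$
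Combining these estimates with (9),
$$\frac{F_k(s+t)}{F_k(s)}\le n^2J_{jl}(S)\le\frac{n^4w}v.\tag{11}$$

*Step 4: matching the volume.* Let $p=F_k^{-1}(v)$. If $p\le s$, then $F_k(p+t)\le F_k(\tau)$ and (10) finishes the proof.

Suppose $p>s$. The function $F_k$ is the cdf of the log-concave $\mathrm{Beta}(k,n-k)$ density, so it is log-concave. Hence $F_k(p+t)/F_k(p)\le F_k(s+t)/F_k(s)$, and (11) finishes the proof. ∎

### B.4 Proof of the jailbreaking theorem

By Assumption 2.1, the adversary fails with probability at most
$$\gamma_c(\mathcal R)\le\gamma_sU(\mathcal R)\le\gamma_sV(\sigma,\epsilon).$$
The lower bounds on $V$ are immediate. We have $V\ge T$ by definition, and the choice $k=m$ gives $T\ge(\sigma^{1/m}-t)_+^m$.

Each claimed upper bound is continuous in $\sigma$, and the condition in (iii) is open. By Lemma 3.1, it is enough to prove these bounds for $U(D)$, where $D$ is a staircase with $0<U(D)\le U(D_t)\le\sigma$. For $0\le\tau\le t$, write $v(\tau)=U(D_\tau)$ and $\zeta(\tau)=\Phi^{-1}(v(\tau))$. Then $\zeta$ is Lipschitz and nondecreasing, $\zeta(t)\le-a$, and
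$$\zeta'(\tau)=\frac{m\,\mathrm{Inf}(f_\tau)}{I(v(\tau))}\quad\text{almost everywhere.}$$

**(i)** Theorem 1(a) gives $\zeta'\ge\sqrt{\mathrm em}$. So $\zeta(0)\le-a-\sqrt{\mathrm em}\,t$, as required.

**(ii)** Suppose $\zeta(0)>-a-(1-\rho)_+\sqrt m\,\epsilon$. Then $|\zeta|\le|a|+\sqrt m\,\epsilon$ throughout $[0,t]$. Theorem 1(b) gives $\zeta'\ge2\sqrt m\,(1-\rho)_+$. Hence $\zeta(t)>-a$, a contradiction.

**(iii)** Here $v(\tau)<2^{-m}$ throughout, so Theorem 1(c) gives $(v^{1/m})'\ge1$. Hence $v(0)^{1/m}\le\sigma^{1/m}-t$.

**(iv)** Write $v=U(D)$ and note that $\sigma'=2n^5\sigma/(2n^5\sigma+1-\sigma)$.

Suppose first that $\sigma<1/(2n^4)$. Then $\sigma'\ge2n^5\sigma/(n+1)\ge n^4\sigma$. Lemma B.4 gives a $k$ with $F_k(F_k^{-1}(v)+t)\le\sigma'$. Hence $v\le T(\sigma',\epsilon)$.

Suppose next that $\sigma\ge1/(2n^4)$. Then $1-\sigma'\le(1-\sigma)/n$. Put $p_k=F_k^{-1}(v/n)$. The event that $S_k<p_k$ for some $k$ has probability at most $mv/n<v$. So $D$ contains a point above $(p_1,\dots,p_m)$, and $D_t$ contains every $S$ with $S_k\le p_k+t$ for all $k$. Consequently
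$$1-\sigma\le1-U(D_t)\le\sum_{k=1}^m\big(1-F_k(p_k+t)\big).$$
Some $k$ therefore has $F_k(p_k+t)\le\sigma'$. This gives $v/n=F_k(p_k)\le T(\sigma',\epsilon)$. ∎

### B.5 Proofs of the propositions

*Proof of Proposition 4.1.* Suppose (i) holds for threshold zones with a constant $C$ in place of $\sqrt{\mathrm e}/2$. For the zone $\{S_m\ge p\}$ and $\epsilon<2p$, we have $\sigma=p^m$ and $U(\mathcal R)=(p-\epsilon/2)^m$. Since $\Phi^{-1}(1-x)\sim\sqrt{2\log(1/x)}$ as $x\to0$, letting $m\to\infty$ gives
$$C\epsilon\le\sqrt{2\log\frac1{p-\epsilon/2}}-\sqrt{2\log\frac1p}.$$
Letting $\epsilon\to0$ gives $C\le\big(2p\sqrt{2\log(1/p)}\big)^{-1}$. At $p=\mathrm e^{-1/2}$ this equals $\sqrt{\mathrm e}/2$. At $p=0.45$ it is below $0.88$, so the constant $1$ also fails in the range $p<1/2$ used in [1].

For the limit, part (ii) gives the upper bound. For the lower bound, take $k=\lceil m/2\rceil$. The central limit theorem for the sample median says that $2\sqrt m\,(S_k-1/2)$ converges in law to a standard Gaussian. Hence
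$$F_k\big(F_k^{-1}(\sigma)-\lambda/(2\sqrt m)\big)\to\Phi(-a-\lambda).\qquad∎$$

*Proof of Proposition 5.1.* We use the standard binomial estimates
$$\tfrac1n\,\mathrm e^{-m\,\mathrm{kl}(k/m\|p)}\le F_k(p)\le\mathrm e^{-m\,\mathrm{kl}(k/m\|p)}\qquad(0<p\le k/m).\tag{12}$$
Both $\sigma$ and $\sigma'$ equal $\mathrm e^{-rm+O(\log n)}$. Take any sequence $k=k(m)$, and let $p_m$ be $F_k^{-1}(\sigma)$ or $F_k^{-1}(\sigma')$. Since $F_k(k/m)\ge1/n$, we have $p_m<k/m$ for large $m$. Then (12) gives $\mathrm{kl}(k/m\|p_m)\to r$. Since $F_k(p)\ge p^m$, we also have $\limsup p_m\le\mathrm e^{-r}$.

Given a feasible pair $(\kappa,p)$ in the definition of $\Theta$, choose $k=\lceil\kappa m\rceil$. The function $\mathrm{kl}(\kappa\|\cdot)$ is strictly decreasing on $(0,\kappa]$, so $p_m\to p$. Now $V\ge T$ and (12) give $\limsup-\frac1m\log V\le\Theta$.

Conversely, let $k$ attain $T(\sigma',\epsilon)$. This quantity is positive because $\epsilon/2<\mathrm e^{-r}$, so $p_m>\epsilon/2$. Every limit point $(\kappa,p)$ of $(k/m,p_m)$ satisfies $\epsilon/2\le p<\kappa$ and $\mathrm{kl}(\kappa\|p)=r$. Along the corresponding subsequence, $-\frac1m\log T(\sigma',\epsilon)$ tends to $\mathrm{kl}(\kappa\|p-\epsilon/2)$. This limit is infinite if $p=\epsilon/2$, and is at least $\Theta$ otherwise. Theorem 2(iv) gives $\liminf-\frac1m\log V\ge\Theta$.

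If $g<\Theta$, then $\gamma_sV\to0$. If $g>\Theta$, take a threshold zone attaining $T(\sigma,\epsilon)$ and let $\gamma_c$ be uniform on its robust zone. Its density is $1/T(\sigma,\epsilon)=\mathrm e^{(\Theta+o(1))m}\le\mathrm e^{gm}$ for large $m$, and no perturbation of size $\epsilon$ reaches the harmful zone. ∎

## C Related work

**Theory of jailbreaking.** The closest work is [1], from which we take the model, the parameter $\gamma_s$ and the reduction to a volume. That reduction follows Shafahi et al. [3], who apply isoperimetric inequalities on the sphere and the cube to arbitrary classifiers. Theorem 2 provides the corresponding inequalities on the output simplex. Other accounts use different models. Wolf et al. [15] decompose an LM into well-behaved and ill-behaved components. Chen, Liu and Cao [16] study directions along which a network escapes refusal. Halder, Banerjee and Pehlevan [17] study how success scales with the number of samples.

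**Concentration in the $\ell_1$ distance.** Arias-de-Reyna and Villa [4] prove concentration on the $\ell_1^n$ ball, and Schechtman [5] gives a more direct proof. These results identify the scale $\epsilon\approx n^{-1/2}$, without sharp constants or extremal sets. Sodin [6] treats Euclidean neighbourhoods in $\ell_p$ balls. Strzelecka [7] solves the $\ell_1$ isoperimetric problem for the exponential measure in the plane. Her symmetrisation along segments is a continuous form of the two-coordinate step in Lemma B.1.

**Discrete isoperimetry and influences.** Compression is a classical method; see Bollobás and Leader [8]. The derivative in Lemma 3.1 is a Russo-type formula, of the kind developed for continuous variables by Keller, Mossel and Sen [11]. Induction on the dimension with the function $I$ goes back to Bobkov [10], and Lemma B.2 takes the place of his two-point inequality.

The split between similar and dissimilar sections in Theorem 1(b) resembles an argument of Christofides, Ellis and Keevash [12]. They study the analogous question for $r$-element sets, where threshold families are also the natural candidates.

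When $v_1=0$, inequality (6) is a case of the Loomis–Whitney inequality. For $v\le\mathrm e^{-m}$, Theorem 1(c) also follows from the edge-isoperimetric inequality for the cube in [9]. Our proof uses symmetry to reach $2^{-m}$. Finally, Alon, Boppana and Spencer [13] determine sharp isoperimetric exponents for powers of a graph, and Proposition 5.1 is a result of that kind for the simplex.
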